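# Which randomization designs can recover the sign of the susceptibility effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

When infection spreads among the subjects of a trial, the "direct effect" of a vaccine can have the opposite sign to its effect on susceptibility. This happens under both block and cluster randomization, and the usual remedy is to assign treatments independently. This paper asks whether the fault lies with the design or with the contrast. Suppose a trial records only who was infected by the end of follow-up. We show that some contrast has the correct sign in every contagion model if and only if the design can produce two treated sets, one strictly containing the other. Cluster randomization meets this condition. Block randomization does not, and under it a vaccine of any efficacy can leave the outcomes exactly independent of the assignment. One unused envelope per block repairs the design. For the repaired design, and for Bernoulli, beta-binomial and cluster randomization, it suffices to divide each cluster's direct effect estimate by $1+(K-1)\rho$, where $K$ is the number of cases and $\rho$ is the correlation between assignments. We also find the most efficient contrast for each of these designs. In large clusters with varying attack rates, slightly positively correlated assignment is asymptotically optimal and Bernoulli randomization is not.

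**Keywords**: antichain, contagion, design effect, direct effect, Pólya urn, vaccine

## 1 Introduction

Vaccine trials often enroll people who can infect one another. The treatment of one subject may then change the risk faced by the rest, so a comparison of arms need not be a comparison at equal exposure (Halloran and Struchiner, 1995). The quantity of main biological interest is the susceptibility effect, the change in the hazard of infection with exposure held fixed. The quantity most easily estimated is the direct effect of Hudgens and Halloran (2008), a difference of attack rates.

Eck, Morozova and Crawford (2022), building on Morozova, Cohen and Crawford (2018), showed that the two can disagree in sign. In their transmission model, a treatment that only lowers infectiousness has no direct effect under Bernoulli randomization. It appears harmful under block randomization and protective under cluster randomization. They suggest randomizing independently, using an estimand that holds the treatments of others fixed, or fitting a transmission model.

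Related work follows these three routes. Owusu and Avila Márquez (2026) show that independence of assignments gives the standard formulas a causal meaning under arbitrary interference, and they bound the bias when it fails. The estimands of VanderWeele and Tchetgen Tchetgen (2011) and Sävje, Aronow and Hudgens (2021) compare allocations that differ in one subject. Neither block nor cluster randomization produces such a pair. Cai, Kenah and Crawford (2021) identify exposure-controlled effects nonparametrically, but they use infection times and assume that every allocation is possible. To our knowledge, no earlier work determines the designs under which *some* contrast of binary outcomes always has the right sign.

This paper determines those designs. The condition depends only on which allocations are possible, and it is much weaker than independence. We give an explicit contrast for every design that meets the condition. For every design that does not, we show that the sign is unidentified even in the model of Eck et al. We then characterize the designs under which the direct effect can be repaired by weighting clusters according to their case counts. Finally, we compute the best attainable precision under these designs and find a design that is optimal in large clusters.

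## 2 Setting

Consider a cluster of $n\ge2$ initially uninfected subjects, labeled by $[n]=\{1,\dots,n\}$. Treatment $X\in\{0,1\}^n$ is assigned at time zero according to a known design $\pi$, and $M=\sum_jX_j$ subjects are treated. For $a\subseteq[n]$, write $X_a=(X_j)_{j\in a}$. Subject $j$ is infected at time $T_j$. At a fixed time $\mathcal T>0$ the investigator observes the set of cases $A=\{j:T_j<\mathcal T\}$. Let $Y_j=1\{j\in A\}$ and $K=|A|$. Expectation over the design alone is written $E_\pi$.

### 2.1 Target parameter: the sign of the susceptibility effect

We call a treatment *protective* if it strictly lowers the hazard of its recipient, for every subject, time and exposure history. It is *harmful* if it strictly raises this hazard, and *null* if it leaves the hazard unchanged. A null treatment may have any effect on infectiousness.

### 2.2 Contrasts in a randomized trial

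A *contrast* is a real function $h(X,A)$, which may depend on the design. When every subject is treated with probability $p\in(0,1)$, put $q=1-p$ and $S_a=\sum_{j\in a}(X_j-p)$. The contrast

$$
\widehat{DE}=\frac1n\sum_{j=1}^n\left(\frac{X_jY_j}{p}-\frac{(1-X_j)Y_j}{q}\right)=\frac{S_A}{npq}
$$

is unbiased for the cluster average direct effect.

### 2.3 Randomization designs

**Definition 1** (Antichain design). A design is an *antichain design* if its support contains no two distinct allocations $x,x'$ with $x_j\le x'_j$ for all $j$.

Every design that fixes $M$ is an antichain design. Examples are block randomization, matched pairs, and rerandomization with fixed arm sizes.

**Definition 2** (Urn design). Let $0<p<1$, $-1/(n-1)\le\rho\le1$, and $\delta_k=1+(k-1)\rho$. A design is an *urn design* with parameters $(p,\rho)$ if $\Pr(X_j=1)=p$ for all $j$ and

$$
\Pr(X_j=1\mid X_a)=p+\rho S_a/\delta_{|a|}\qquad(a\neq\emptyset,\ j\notin a). \tag{1}
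$$

These are the classical Pólya–Eggenberger schemes (Johnson and Kotz, 1977). They are exchangeable, and any two assignments have correlation $\rho$. The number $\delta_k$ is the design effect of Kish (1965) for a group of size $k$.

Block, Bernoulli and cluster randomization are the urn designs with $\rho=-1/(n-1)$, $\rho=0$ and $\rho=1$. For $0<\rho<1$ we obtain *beta-binomial randomization*: draw a probability from the beta distribution with mean $p$ and variance $\rho pq$, and treat subjects independently with that probability. One more member of the family will be important.

**Definition 3** (Spare-envelope randomization). Shuffle $n+1$ envelopes, of which $m$ assign treatment, where $1\le m\le n$. Give one to each subject and discard the last.

This is the urn design with $p=m/(n+1)$ and $\rho=-1/n$. It treats either $m-1$ or $m$ subjects. For odd $n$ and $p=1/2$, it is block randomization with a coin toss for the odd subject.

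## 3 Approach

Can a contrast be trusted to point in the right direction when the mechanism of transmission is unknown? To make the question precise we need a class of mechanisms. Eck et al. give a susceptible subject $j$ the hazard

$$
\lambda_j(t)=e^{\beta x_j+\eta_j}\Big(\alpha+\sum_{k:\,T_k<t}e^{\gamma x_k+\xi_k}\Big). \tag{2}
$$

Here $\alpha>0$ is the outside force of infection, $\beta$ is the susceptibility effect and $\gamma$ is the infectiousness effect. The individual coefficients $(\eta,\xi)$ may be drawn at random, independently of $X$. We prove our impossibility result within this model. Our positive results hold in a much larger class.

**Definition 4** (Contagion model). Let $H_t=\{(k,T_k,x_k):T_k<t\}$ list the earlier cases with their infection times and treatments. In a *contagion model* there is a random element $\omega$, independent of $X$, with the following property. Given $\omega$ and $X=x$, infections occur one at a time, and a susceptible subject $j$ has a measurable hazard

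$$
\lambda_j(t,x_j,H_t,\omega)\le C(\omega)<\infty .
$$

The model is protective, null or harmful if $\lambda_j(t,1,H,\omega)-\lambda_j(t,0,H,\omega)$ is respectively negative, zero or positive for all $j,t,H,\omega$.

The element $\omega$ may describe a contact network, frailties, seasonal forcing, and latent and infectious periods under each treatment. The substantive restriction is that a subject's treatment affects others only after that subject is infected.

**Definition 5** (Direction-unbiased contrast). A contrast is *direction-unbiased* if its expectation is negative in every protective model, zero in every null model, and positive in every harmful model.

The term is borrowed from Morozova et al. (2018).

## 4 Results

### 4.1 Designs that recover the sign

Our first result answers the question in the title.

**Proposition 1** (Existence). A design admits a direction-unbiased contrast if and only if it is not an antichain design.

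Under an antichain design the data may carry no trace of the treatment.

**Proposition 2** (Invisible effects). Consider an antichain design. Fix $\alpha>0$, $\mathcal T>0$ and any $\beta\ne0$. Let $\gamma$ have the sign of $\beta$, with $|\gamma|\ge|\beta|+\log n$. Then there is a finitely supported distribution of $(\eta,\xi)$ for which $A$ is independent of $X$ in model (2). The same law of $(X,A)$ arises from model (2) with $\beta=\gamma=0$ and another finitely supported distribution of $(\eta,\xi)$.

Thus no number of block-randomized clusters can distinguish this treatment from a placebo using $(X,A)$. Exchangeable designs in which $M$ varies behave differently. For each fixed set $a$, let

$$
G_a=E_\pi[M\mid X_a].
$$

Substituting the set of cases gives $G_A$. This is the prediction of the number treated that one would make from the treatments of the cases, using the design alone.

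**Proposition 3** (Exchangeable designs). Suppose the design is exchangeable and $M$ is not constant. For every constant $c>0$ and function $w\ge0$, the contrast

$$
c\,(G_A-E_\pi M)-w(A)\,(M-G_A) \tag{3}
$$

is direction-unbiased.

This includes the two-stage design of Hudgens and Halloran (2008), in which each cluster is first randomized to one of two coverage levels. The contrast uses both levels together. For urn designs it takes a simple form.

**Proposition 4** (Corrected direct effect). Under an urn design with $\rho>-1/(n-1)$, the contrast

$$
\widehat{DE}^{*}=\frac{\widehat{DE}}{1+(K-1)\rho}, \tag{4}
$$

taken to be zero when $K=0$, is direction-unbiased.

Conversely, suppose a design treats each subject with probability $p$, and $w(K)\widehat{DE}$ has mean zero in every null model for some positive weights $w(1),\dots,w(n)$. Then the design is an urn design with $\rho>-1/(n-1)$, and $w(k)$ is proportional to $1/\delta_k$.

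Bernoulli randomization is therefore the only such design that needs no correction. Under cluster randomization, (4) compares the proportions of treated and untreated clusters with at least one case. Under spare-envelope randomization, it multiplies $\widehat{DE}$ by $n/(n+1-K)$.

As an example, take a household of three in which a fair coin decides whether one or two members are treated. The weights for one, two and three cases are $1$, $3/2$ and $3$. Consider the limiting null model in which a randomly chosen member is infected, and then infects nobody if treated and both others if untreated. In the first event $S_A=1/2$. In the second, $S_A$ has conditional mean $-1/6$. The direct effect is $2/9$, which suggests harm, while the weight $3$ makes the two contributions cancel.

The proofs use a coupling of the epidemics under all allocations. The coupling of Eck et al. keeps the order of infections fixed, which requires $\beta=0$. We use standard Poisson thinning instead, and keep track of the subjects whose treatments could have mattered.

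**Algorithm 1** (Construction of the coupling). Draw $\omega$. For each subject, draw an independent unit-rate Poisson process on $[0,\mathcal T]\times[0,C(\omega)]$. Let $\zeta$ denote all of this randomness, which is independent of $X$. Given an allocation $x$, start with $A=B=\emptyset$ and visit the finitely many points in time order. At a point $(t,u)$ belonging to an uninfected subject $j$:

1. If $u<\max\{\lambda_j(t,0,H_t,\omega),\lambda_j(t,1,H_t,\omega)\}$, add $j$ to $B$.
2. If $u<\lambda_j(t,x_j,H_t,\omega)$, add $j$ to $A$ and set $T_j=t$.

For each $x$ this produces an epidemic with the required hazards. We call $B=B(x,\zeta)$ the *exposed set*.

**Lemma 1** (Properties of the coupling).

(a) We have $A\subseteq B$. In a null model $A=B$. All members of $B\setminus A$ are treated in a protective model, and all are untreated in a harmful model.

(b) For every function $\psi$, $E[\psi(A)M]=E[\psi(A)G_B]$.

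(c) In a protective or harmful model, for each $j$ there is an event of positive probability, determined by $\zeta$, on which $B=\{j\}$ for all $x$. On this event $A=\{j\}$ if $x_j$ gives the larger hazard, and $A=\emptyset$ otherwise.

*Proof.* A subject whose treatment gives the larger hazard enters $A$ on entering $B$. This proves (a).

For (b), fix $\zeta$ and suppose $x'$ agrees with $x$ on $B(x,\zeta)$. The two runs coincide, by induction over the points. Indeed, as long as the histories agree, a point of a subject outside $B(x,\zeta)$ fails the first test and does nothing in either run. A point of any other subject is handled identically in both runs. It follows that, for each fixed set $b$, the variable $\psi(A)1\{B=b\}$ is a function of $\zeta$ and $X_b$. Since $\zeta$ is independent of $X$,

$$
E[\psi(A)1\{B=b\}M]=E[\psi(A)1\{B=b\}G_b].
$$

Summing over $b$ gives (b).

For (c), take the event that there is exactly one point, that it belongs to $j$, and that its height lies between the two hazards of $j$ at the empty history. ∎

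Part (b) rests on the familiar fact that sequentially revealed data are coarsened at random (Gill, van der Laan and Robins, 1997). The next lemma records what it takes to preserve the null.

**Lemma 2** (Null-preserving contrasts). If $h$ has mean zero in every null model, then

$$
E_\pi[h(X,a\cup\{j\})-h(X,a)\mid X_a]=0\qquad(a\subsetneq[n],\ j\notin a).
$$

*Proof.* Fix a value $z$ of $X_a$ and compare two null models. In the first, members of $a$ have hazard $1$ and everyone else has hazard $0$. The second is the same, except that $j$ has hazard $1$ once all members of $a$ are infected, provided their treatments equal $z$. The conditional laws of $A$ given $X$ differ only when $X_a=z$. In that case a mass $\varepsilon>0$, not depending on the other treatments, moves from $a$ to $a\cup\{j\}$. Subtracting the two expectations gives

$$
\varepsilon\,E_\pi\big[\{h(X,a\cup\{j\})-h(X,a)\}\,1\{X_a=z\}\big]=0. \qquad ∎
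$$

*Proof of Proposition 1.* Suppose the support contains distinct allocations $x\le x'$, and let $D$ be the set of subjects on which they differ. Put

$$
h(X,A)=1\{A\cap D\ne\emptyset\}\left(\frac{1\{X=x'\}}{\pi(x')}-\frac{1\{X=x\}}{\pi(x)}\right).
$$

Its mean is the probability of a case in $D$ under $x'$, minus that probability under $x$.

Run Algorithm 1 for both allocations with the same $\zeta$. The runs agree until a member of $D$ is infected in at least one of them. In a null model this infection occurs in both runs, so $Eh=0$. In a protective model it always occurs in the run for $x$, where $D$ is untreated, so $Eh\le0$. Lemma 1(c), with $j\in D$, makes the inequality strict. The harmful case is symmetric.

For an antichain design, Proposition 2 gives a protective model and a null model with the same law of $(X,A)$. No contrast can then be direction-unbiased. ∎

*Proof of Proposition 2.* Replacing $x$ by $1-x$ changes the signs of $\beta$ and $\gamma$, shifts $\eta$ and $\xi$, and preserves antichains. We may therefore assume that $\theta=e^\beta<1$ and $\phi=e^\gamma\le\theta/n$. Let $\mathcal X$ be the support of the design, and write $s_j=e^{\eta_j}$ and $f_k=e^{\xi_k}$. Each fixed choice of coefficients gives an array

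$$
P_x(a)=\Pr(A=a\mid X=x),\qquad x\in\mathcal X,\ a\subseteq[n].
$$

Let $\mathcal P$ be the set of these arrays.

*Step 1: limiting arrays.* The epidemic is a finite Markov chain with rates continuous in $(s,f)$. The closure of $\mathcal P$ therefore contains the arrays for all nonnegative $s$ and $f$. Now fix a set $a$ and let $s_k\to\infty$ for $k\in a$. Since $\alpha>0$, the members of $a$ are infected within a time that tends to zero in probability, while the other hazards remain bounded. So the closure also contains the array of the chain started from $a$. That array vanishes on sets not containing $a$, and

$$
P_x(a)=e^{-\mathcal T R(x)},\qquad R(x)=\Big(\sum_{j\notin a}s_j\theta^{x_j}\Big)\Big(\alpha+\sum_{k\in a}f_k\phi^{x_k}\Big). \tag{5}
$$

*Step 2: isolating one allocation.* We claim that for any $a\ne[n]$ and $x^*\in\mathcal X$, nonnegative $s$ and $f$ can be chosen so that $x^*$ is the unique minimizer of $R$ on $\mathcal X$. Let $U$ be the treated set of $x^*$. By the antichain property, every other $x\in\mathcal X$ leaves some member of $U$ untreated.

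If $U\not\subseteq a$, take $s_j=1\{j\in U\}$ and $f_k=1\{k\in U\}$ in (5). Both factors of $R$ are positive and are minimized by $x^*$. For any other $x\in\mathcal X$, at least one factor is strictly larger.

If $U\subseteq a$, take $s_j=1$ and $f_k=F\,1\{k\in U\}$. Then

$$
R(x^*)=(n-|a|)(\alpha+F|U|\phi),\qquad R(x)\ge(n-|a|)\,\theta F\quad(x\ne x^*).
$$

Since $|U|\phi\le(n-1)\phi<\theta$, a large $F$ proves the claim.

*Step 3: separation.* Let $\mathcal V$ be the space of real arrays $g(x,a)$, indexed by $x\in\mathcal X$ and $a\ne[n]$, such that $\sum_xg(x,a)=0$ for every $a$. Map each $P\in\mathcal P$ into $\mathcal V$ by subtracting from $P_x(a)$ its unweighted average over $x$. Suppose that zero is not in the convex hull of the image. By separation in finite dimensions, there is a nonzero $g\in\mathcal V$ with

$$
\sum_{a\ne[n]}\sum_{x\in\mathcal X}g(x,a)P_x(a)\ge0 \tag{6}
$$

for all $P\in\mathcal P$, and hence for all $P$ in the closure.

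Choose $a$ maximal under inclusion among the sets with $g(\cdot,a)\ne0$. Since these entries sum to zero, some $x^*$ has $g(x^*,a)<0$. Take the coefficients of Step 2, multiply each $s_j$ with $j\notin a$ by $\sigma>0$, and use the chain started from $a$. By maximality, the left side of (6) equals

$$
\sum_{x\in\mathcal X}g(x,a)\,e^{-\sigma\mathcal TR(x)}.
$$

For large $\sigma$ the term for $x^*$ dominates, so the sum is negative. This contradicts (6).

Hence some finite mixture of arrays in $\mathcal P$ has $P_x(a)$ free of $x$ for every $a\ne[n]$, and therefore also for $a=[n]$. Under this mixture, $A$ is independent of $X$.

*Step 4: matching a placebo.* The law of $A$ just obtained gives every set positive probability. When $\beta=\gamma=0$, Step 1 with $s_j=0$ for $j\notin a$ shows that each point mass is a limit of attainable laws. The convex hull of the attainable laws is thus dense in the probability simplex, and so contains its relative interior. In particular it contains the law from Step 3. ∎

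*Proof of Proposition 3.* Given $X_a$, the remaining assignments are exchangeable. For $j\notin a$ it follows that

$$
\operatorname{Cov}_\pi(X_j,M\mid X_a)=\frac{\operatorname{Var}_\pi(M\mid X_a)}{n-|a|}\ge0 .
$$

Thus $G_{a\cup\{j\}}\ge G_a$ when $X_j=1$, and $G_{a\cup\{j\}}\le G_a$ when $X_j=0$. Both inequalities are strict for $a=\emptyset$, because $M$ is not constant.

By Lemma 1(b), applied with $\psi=1$ and with $\psi=w$, the mean of (3) is

$$
-E\big[\{c+w(A)\}(G_B-G_A)\big]. \tag{7}
$$

In a null model $B=A$, so (7) is zero. In a protective model $B$ is obtained from $A$ by adding treated subjects, so $G_B\ge G_A$. The inequality is strict when $X_j=1$ and the event of Lemma 1(c) occurs, which has positive probability. Hence (7) is negative. In a harmful model the added subjects are untreated and the inequalities reverse. ∎

*Proof of Proposition 4.* By (1), for $|a|=k\ge1$,

$$
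G_a-np=S_a+(n-k)\rho S_a/\delta_k=\delta_nS_a/\delta_k. \tag{8}
$$

Since $\delta_n>0$, the contrast (4) is a positive multiple of $G_A-E_\pi M$, and Proposition 3 applies.

For the converse, apply Lemma 2 to $w(|a|)S_a$. For $1\le|a|=k\le n-1$ and $j\notin a$, it gives

$$
E_\pi[X_j-p\mid X_a]=c_kS_a,\qquad c_k=\frac{w(k)}{w(k+1)}-1.
$$

The case $k=1$ shows that all pairs of assignments have the same correlation $\rho=c_1$. Since $\operatorname{Var}_\pi M=npq\,\delta_n\ge0$, we have $\delta_k>0$ for $1\le k\le n-1$. Multiplying the displayed identity by $X_i-p$, for some $i\in a$, and taking expectations gives $\rho=c_k\delta_k$. This is (1). Moreover $w(k)/w(k+1)=\delta_{k+1}/\delta_k$, so $w(k)\delta_k$ is constant and $\delta_n>0$. ∎

The result extends to a whole trial, even if infection crosses cluster boundaries.

**Corollary 1** (Population average). Suppose $N$ clusters are randomized independently by urn designs with $\rho_i>-1/(n_i-1)$. Then $N^{-1}\sum_i\widehat{DE}^*_i$ is direction-unbiased over all contagion models for the combined population.

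*Proof.* Repeat the proofs of Lemma 1(b) and Proposition 3 for the combined population, with $M$ replaced by the number treated in cluster $i$. By independence, $G_a$ is unchanged when a subject from another cluster is added to $a$. So each $\widehat{DE}_i^*$ has a mean of the correct sign. ∎

### 4.2 Precision

We compare direction-unbiased contrasts by their sensitivity to small effects. A *reference model* has hazards $e^{\beta x_j}\lambda_j^0$ and is invariant under relabeling of subjects. Here $\lambda_j^0$ is positive, is bounded by a constant, and does not depend on any treatment. Model (2) is an example when $\gamma=0$ and the pairs $(\eta_j,\xi_j)$ are bounded and exchangeable.

Write $E_0$ for expectation at $\beta=0$. The Pitman efficacy of a contrast with $E_0h=0$ is

$$
e(h)=\frac{\big(\partial_\beta E_\beta h\,|_{\beta=0}\big)^2}{E_0h^2}.
$$

The number of independent clusters needed to detect a small $\beta$ is inversely proportional to $e(h)$.

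Let $\Lambda_j=\int_0^{\min(T_j,\mathcal T)}\lambda^0_j\,dt$. For $|a|=k<n$ and $j\notin a$, let $L_k=E_0[\Lambda_j\mid A=a]$, and set $L_n=0$. Thus $L_k$ is the mean cumulative hazard of a subject who escapes an outbreak of size $k$.

**Proposition 5** (Most efficient contrast). Consider a reference model and an urn design with $\rho>-1/(n-1)$. Put $v_k=k/\delta_k$, with $v_0=0$, and $b_k=n-\delta_nv_k$. The largest efficacy of a direction-unbiased contrast is

$$
I=pq\,\frac{(E_0[L_Kb_K])^2}{E_0v_K}+pq\,\delta_nE_0[L_K^2b_K]. \tag{9}
$$

It is attained by

$$
h^*=c\,\frac{S_A}{\delta_K}-L_K(M-G_A),\qquad c=\frac{E_0[L_Kb_K]}{E_0v_K},
$$

where $S_A/\delta_K=0$ if $K=0$. The first term of (9) is the efficacy of $\widehat{DE}^*$.

The contrast $h^*$ has the form (3). If it is computed from the wrong reference model, it may lose precision but it remains direction-unbiased.

To compare designs, let $n\to\infty$ along reference models in which all susceptible subjects share one hazard $\lambda^0(t)$. Assume that $\Lambda^{(n)}=\int_0^{\mathcal T}\lambda^0dt$ lies in a fixed compact subset of $(0,\infty)$, and that at $\beta=0$ it converges in distribution to $\Lambda$. Then $r=1-e^{-\Lambda}$ is the limiting attack rate. By the usual law of large numbers for epidemics (Andersson and Britton, 2000), this covers model (2) with $e^{\xi_k}$ proportional to $1/n$ and a bounded random coefficient $\eta$ shared by the cluster.

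For $0\le\nu<\infty$, put $D_\nu=1-r+\nu r$ and

$$
J(\nu)=\frac{(E[\Lambda(1-r)/D_\nu])^2}{E[r/D_\nu]}+\nu E\!\left[\frac{\Lambda^2(1-r)}{D_\nu}\right],\qquad J(\infty)=E\!\left[\frac{\Lambda^2(1-r)}{r}\right].
$$

**Proposition 6** (Optimal design in large clusters). Suppose every subject is treated with probability $p$, which stays bounded away from $0$ and $1$.

(a) For urn designs with $\rho\ge-1/n$, $\rho\to0$ and $1+(n-1)\rho\to\nu\in[0,\infty]$, we have $I/(npq)\to J(\nu)$.

(b) For any designs and any direction-unbiased contrasts, $\limsup e(h)/(npq)\le J(\infty)$. If $\operatorname{Var}_\pi(M/n)\to0$, the same bound holds for all contrasts with $E_\pi h(X,a)=0$ for every $a$.

(c) The function $J$ is strictly increasing on $[0,\infty]$ unless $r$ is constant, in which case $J$ is constant.

Spare-envelope randomization has $\nu=0$, and Bernoulli randomization has $\nu=1$. Beta-binomial randomization with $\rho=n^{-1/2}$ has $\nu=\infty$ and is therefore asymptotically optimal.

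The second class of contrasts in (b) is only required to be centered when treatment has no effect of any kind. It includes the ordinary direct effect estimator under block randomization. So under the optimal design, protection against an unknown infectiousness effect costs nothing in the limit.

Both propositions are proved in Section 6. Table 1 evaluates the limits. In these examples the simple correction (4) with a spare envelope comes close to the best contrast under Bernoulli randomization. The further gain from positive correlation is appreciable only when some clusters are almost entirely infected.

**Table 1.** Limiting efficacy as a fraction of $J(\infty)$. Where two attack rates are listed, they are equally likely.

| Attack rate $r$ | Bernoulli, $\widehat{DE}$ | Spare envelope, $\widehat{DE}^*$ | Bernoulli, $h^*$ | Beta-binomial with $\rho=n^{-1/2}$, $h^*$ |
|---|---|---|---|---|
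| 0.3 | 0.70 | 1 | 1 | 1 |
| 0.1 or 0.5 | 0.56 | 0.99 | 0.99 | 1 |
| 0.1 or 0.9 | 0.15 | 0.92 | 0.94 | 1 |
| 0.1 or 0.99 | 0.06 | 0.71 | 0.76 | 1 |

## 5 Discussion

When treatment has no effect on susceptibility, an epidemic opens the assignment envelopes one at a time, and what it finds may determine how far it spreads. A contrast that is a martingale along this sequence keeps mean zero however the epidemic stops. This explains the differences between the designs.

1. Under Bernoulli randomization, opened envelopes say nothing about the rest, and $S_A$ is already a martingale.
2. Under other urn designs, opened envelopes predict the rest, and $S_A/\delta_K$ is the classical urn martingale.
3. Under block randomization, $\delta_n=0$ and the martingale cannot be continued to the last envelope. A spare envelope ensures that the last one is never opened.

Identity (7) carries the argument away from the null. A protective treatment removes only treated subjects from the exposed set, so it can move the contrast in only one direction.

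The results have limitations. The corrected contrast recovers the sign of the susceptibility effect, but it does not estimate the hazard ratio. All infections among randomized subjects must be detected, for example by serology at the end of follow-up. Interventions that affect others while the recipient is uninfected, such as insecticide-treated nets, fall outside Definition 4. Efficiency is measured near a treatment with no effects, and the ranking of designs could differ when the infectiousness effect is large. Finally, the proof of Proposition 2 uses extreme coefficients. It rules out a guarantee under block randomization, but it does not show that typical trials are badly misleading.

For investigators, the conclusion is that dependent assignment need not be abandoned. Those who want nearly equal arms can add one envelope to each block and weight by (4). Those who have already run a cluster-randomized or two-stage trial can recover the sign of the susceptibility effect from end-of-study outcomes, without a transmission model.

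## 6 Proofs of Propositions 5 and 6

Write $S=S_{[n]}=M-np$. Given $X$ and $\omega$, the likelihood ratio of the full epidemic relative to $\beta=0$ is

$$
\exp\sum_jX_j\{\beta Y_j-(e^\beta-1)\Lambda_j\}.
$$

The hazards are bounded, so we may differentiate under the expectation. At $\beta=0$ the epidemic is independent of $X$. Hence $\partial_\beta E_\beta h|_{\beta=0}=E_0[h\ell]$, where $\ell=\sum_jX_jE_0[Y_j-\Lambda_j\mid A]$.

Let $u_k=E_0[1-\Lambda_j\mid A=a]$ for $j\in a$ and $|a|=k$, with $u_0=0$. Then

$$
\ell=(u_K+L_K)S_A-L_KS+pW_K,\qquad W_k=k(u_k+L_k)-nL_k. \tag{10}
$$

Here $W_K=E_0[\sum_j(Y_j-\Lambda_j)\mid K]$. The sum is a compensated counting process, with mean zero and variance $E_0K$. Thus $E_0W_K=0$ and $E_0W_K^2\le n$.

The next lemma is an instance of the standard device of removing nuisance scores (Tsiatis, 2006).

**Lemma 3** (Equivalent scores). Under any design, let $h$ have mean zero in every null model. Let $d$ satisfy $E_0[Kd(K)]=nE_0L_K$, and put $\ell_d=d(K)S_A-L_KS$. Then $E_0[h\ell]=E_0[h\ell_d]$, and consequently $e(h)\le E_0\ell_d^2$.

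*Proof.* Let $g(X)=h(X,[n])$. Lemma 2 and downward induction on $|a|$ give $E_\pi[h(X,a)\mid X_a]=E_\pi[g(X)\mid X_a]$ for all $a$. The difference

$$
\tau=\ell-\ell_d=\{u_K+L_K-d(K)\}S_A+pW_K
$$

depends only on $A$ and $X_A$. Since $A$ is independent of $X$, it follows that $E_0[h\tau]=E_0[g(X)\tau]$. Given $K$ and $X$, the set $A$ is uniform among sets of size $K$. Therefore

$$
E_0[\tau\mid X]=\frac Sn\,E_0[W_K+nL_K-Kd(K)]+pE_0W_K=0 .
$$

So $E_0[h\tau]=0$, and the Cauchy–Schwarz inequality gives the bound. ∎

*Proof of Proposition 5.* We have $b_0=n$ and $b_k=(n-k)(1-\rho)/\delta_k\ge0$ for $k\ge1$. The event $K=0$ has positive probability and $L_0>0$, so $c>0$. By (8) and Proposition 3, $h^*$ is direction-unbiased.

Take $d(k)=(c+\delta_nL_k)/\delta_k$ for $k\ge1$. The definition of $c$ gives $E_0[Kd(K)]=nE_0L_K$, and (8) gives $\ell_d=h^*$. By Lemma 3, every direction-unbiased $h$ has $e(h)\le E_0[(h^*)^2]$, with equality for $h=h^*$.

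Given $A$, the variables $S_A/\delta_K$ and $M-G_A$ are centered and uncorrelated under $E_0$. Their variances are $pq\,v_K$ and $pq(n\delta_n-\delta_n^2v_K)=pq\,\delta_nb_K$. This gives (9).

Finally, Lemma 3 shows that the mean of $S_A/\delta_K$ has slope $E_0[h^*S_A/\delta_K]=pq\,E_0[L_Kb_K]$. Its variance is $pq\,E_0v_K$, so its efficacy is the first term of (9). ∎

*Proof of Proposition 6.* We use the construction of Sellke (1983). At $\beta=0$, give the subjects independent unit exponential thresholds, and infect each one when the cumulative common hazard passes its threshold. Then $K/n=F_n(\Lambda^{(n)})$, where $F_n$ is the empirical distribution function of the thresholds.

By the Glivenko–Cantelli theorem, $K/n-(1-e^{-\Lambda^{(n)}})\to0$ in probability. The bounded variable $\Lambda^{(n)}$ is therefore approximated in mean square by a function of $K$, and hence by $E_0[\Lambda^{(n)}\mid K]$. This conditional mean equals $L_K$ when $K<n$.

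By Hoeffding's inequality at the endpoints of the range of $\Lambda^{(n)}$, there is an $\varepsilon>0$ such that $\varepsilon\le K/n\le1-\varepsilon$ outside an event of exponentially small probability. It follows that

$$
(K/n,\,L_K)\ \to\ (r,\Lambda)\quad\text{in distribution.}
$$

All integrands below are bounded by a power of $n$, so the exceptional event is negligible.

We begin with (b). Under any design, sampling without replacement gives

$$
E_0\big[(S_A-KS/n)^2\mid K\big]=\frac{K(n-K)}{n-1}\,E_\pi\Big[\frac Mn\Big(1-\frac Mn\Big)\Big]\le pq\,\frac{K(n-K)}{n-1}. \tag{11}
$$

Let $\epsilon_n=\Pr_0(K=0)$, which is exponentially small. In Lemma 3 take $d(k)=(nL_k+c')/k$ for $k\ge1$, where $c'=nL_0\epsilon_n/(1-\epsilon_n)$. This choice satisfies the constraint. The resulting $\ell_d$ differs from

$$
1\{K\ge1\}\,\frac{nL_K}{K}\,(S_A-KS/n)
$$

by at most $c'+nL_01\{K=0\}$, which tends to zero in mean square. By (11), $E_0\ell_d^2\le npq\,J(\infty)+o(n)$. This proves the first bound.

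Now suppose instead that $E_\pi h(X,a)=0$ for every $a$. Then $E_0[hW_K]=0$, so by (10) we may replace $\ell$ by

$$
(u_K+L_K)(S_A-KS/n)+W_KS/n .
$$

The two terms are uncorrelated. The second has mean square at most $n\operatorname{Var}_\pi(M/n)=o(n)$. In the first, $u_K+L_K$ is bounded and equals $(W_K+nL_K)/K$ when $K\ge1$. Since $W_K/n\to0$ in probability, (11) bounds its mean square by $npq\,J(\infty)+o(n)$. The Cauchy–Schwarz inequality completes (b).

For (a) with $\nu<\infty$, the triple $(\delta_K,\,v_K/n,\,b_K/n)$ converges, jointly with $L_K$, to $(D_\nu,\,r/D_\nu,\,(1-r)/D_\nu)$. These variables are uniformly bounded outside the exceptional event, so (9) gives the limit $J(\nu)$. If $\nu=\infty$, then $\delta_K/\delta_n\to r$ and $\delta_nb_K/n\to(1-r)/r$. The second term of (9) alone gives $\liminf I/(npq)\ge J(\infty)$, and (b) gives the reverse inequality.

For (c), we claim that for finite $\nu$,

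$$
J(\nu)=\min_d\ E\big[r(1-r)d^2+\nu(rd-\Lambda)^2\big]\quad\text{subject to }E[rd]=E\Lambda, \tag{12}
$$

where $d$ ranges over square-integrable functions of $\Lambda$. The objective is a strictly convex quadratic. Its Lagrange condition and the constraint give

$$
d_\nu=\frac{c_\nu+\nu\Lambda}{D_\nu},\qquad c_\nu=\frac{E[\Lambda(1-r)/D_\nu]}{E[r/D_\nu]}.
$$

At $d_\nu$ the integrand equals $\{c_\nu^2r+\nu\Lambda^2(1-r)\}/D_\nu$, which proves (12). The feasible choice $d=\Lambda/r$ shows that $J(\nu)\le J(\infty)$. If $r$ is constant, this is the only feasible choice, so $J$ is constant.

Otherwise let $\nu<\nu'<\infty$. Using $d_{\nu'}$ in the problem for $\nu$ gives

$$
J(\nu)\le J(\nu')-(\nu'-\nu)\,E\big[(rd_{\nu'}-\Lambda)^2\big].
$$

The last expectation vanishes only if $\Lambda(1-r)/r=c_{\nu'}$ almost surely. But $\Lambda(1-r)/r=\Lambda/(e^\Lambda-1)$ is strictly decreasing in $\Lambda$, and $\Lambda$ is not constant. Hence $J(\nu)<J(\nu')\le J(\infty)$. ∎
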